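\documentclass[envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\Incl}{\operatorname{Incl}}
\newcommand{\rold}{\mathit{old}}
\newcommand{\rnew}{\mathit{new}}
\newcommand{\coNP}{\ensuremath{\mathbf{coNP}}}
\newcommand{\PSPACE}{\ensuremath{\mathbf{PSPACE}}}
\newcommand{\NEXP}{\ensuremath{\mathbf{NEXP}}}
\newcommand{\coNEXP}{\ensuremath{\mathbf{coNEXP}}}
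\newcommand{\EXPSPACE}{\ensuremath{\mathbf{EXPSPACE}}}

\title{On the Complexity of Inclusion for Every Fixed
Level-Synchronized Tree Automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inclusion for Every Fixed LSTA}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Automata-based verification of quantum circuits ends with an inclusion test
between two level-synchronized tree automata (LSTAs). Blondin et al.\ recently
proved this test \EXPSPACE-complete by a reduction in which both automata vary.
We determine its complexity for every fixed left-hand automaton. On perfect
trees, the problem is in logarithmic space if the left-hand language is finite,
\coNEXP-complete if it is infinite with polynomial growth, and
\EXPSPACE-complete otherwise. On arbitrary binary trees, a \coNP-complete and a
\PSPACE-complete case also occur. We characterize all five cases and show that
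one can compute which applies. When both automata are part of the input and the
left-hand language has polynomial growth, inclusion is \coNEXP-complete.
\end{abstract}

\section{Introduction}

A quantum state can be stored as a perfect binary tree with one level per qubit
and amplitudes at the leaves. A specification for a circuit is then a set of
trees, which is infinite if the number of qubits is a parameter.
\emph{Level-synchronized tree automata (LSTAs)} describe such sets by making all
nodes of a level agree on a common choice~\cite{LSTA}. A verifier computes an
LSTA $\cA$ for the outputs of the circuit and tests whether
$\cL(\cA)\subseteq\cL(\cB)$, where $\cB$ describes the permitted outputs.

Abdulla et al.~\cite{LSTA} placed this test between \PSPACE{} and \EXPSPACE.
Blondin, Khoumsi-Kasmi, P\'erez, and Suilen~\cite{BKPS} proved it
\EXPSPACE-complete, and $\mathbf{\Pi}_2^{\mathbf P}$-complete for acyclic
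automata. Their \EXPSPACE{} reduction translates two 1-safe Petri nets into two
LSTAs, with one choice per net transition. It therefore does not tell us which
left-hand languages make the test hard. For instance, the outputs might be the
GHZ states of all sizes, or the basis states of Hamming weight one.

For words, the corresponding question has a classical answer due to Hunt,
Rosenkrantz, and Szymanski~\cite{HRS}. Inclusion of a fixed regular language in
a given one is easy, \coNP-complete, or \PSPACE-complete, according to whether
the fixed language is finite, infinite with polynomial growth, or of exponential
growth. To pass from trees to words we read a decision diagram one layer at a
time, as in the second-order finite automata of de Melo and de Oliveira
Oliveira~\cite{SOFA}. For LSTAs, growth alone does not settle the question,
because the memory available to $\cB$ depends on the number of nodes on the
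current level.

\paragraph*{Contributions.}
For an LSTA language $L$, let $\Incl(L)$ be the problem of deciding, given an
LSTA $\cB$, whether $L\subseteq\cL(\cB)$. We classify this problem for every
$L$, both on the perfect trees of~\cite{BKPS} and on the arbitrary binary trees
of~\cite{LSTA}.
\begin{enumerate}
\item If $L$ consists of perfect trees, then $\Incl(L)$ is in logarithmic space
for finite $L$, \coNEXP-complete for infinite $L$ of polynomial growth, and
\EXPSPACE-complete for every other $L$ (Corollary~\ref{cor:perfect}). This
strengthens the \EXPSPACE{} theorem of~\cite{BKPS}. Hardness still holds with
one initial state and singleton choice sets in $\cB$, and now also with a number
of choices that depends only on $L$.
\item For arbitrary $L$, the problem is in logarithmic space or complete for
\coNP, \PSPACE, \coNEXP, or \EXPSPACE{} (Theorem~\ref{thm:main}). The last case
arises when exponential growth persists within bands of arbitrarily wide levels.
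We also classify equivalence with a fixed LSTA (Corollary~\ref{cor:equivalence}).
\item When both automata are input and the left-hand language has polynomial
growth, inclusion is \coNEXP-complete. It is hard already for finite sets of
perfect trees (Theorem~\ref{thm:uniform}).
\item The case that applies to a given LSTA is computable, and polynomial space
suffices on perfect trees (Theorem~\ref{thm:effective}).
\end{enumerate}

The exponential lower bounds build on the device of~\cite{BKPS}, which stores
bits in separate subtrees and updates them through the common choice. Here the
shape of the trees is dictated by $L$, and a subtree holding a bit may end. We
therefore keep passing the bits to new subtrees, which we select by a numbering
of nodes that an LSTA can compute. The \coNEXP{} upper bound rests on the
observation that a shortest counterexample has few narrow levels.

\section{Preliminaries}

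We write $[j]=\{1,\ldots,j\}$. Hardness refers to polynomial-time many-one
reductions.

\subsection{Level-synchronized tree automata}

A \emph{tree} is a finite ordered binary tree over a finite ranked alphabet
$\Sigma$. Leaves carry symbols of rank $0$, and the other nodes carry symbols of
rank $2$ and have a $0$-child and a $1$-child. \emph{Level} $i$ is the set of
nodes of depth $i$, and its \emph{width} is its cardinality. A tree is
\emph{perfect} if its leaves lie on one level.

An \emph{LSTA} $\cA=(Q,I,\Sigma,\Delta)$ has a finite set $Q$ of states, initial
states $I\subseteq Q$, and finitely many transitions
$q\xrightarrow{C}\sigma(q_0,q_1)$ and $q\xrightarrow{C}\sigma$. Here $C$ is an
explicitly listed finite set of natural numbers called \emph{choices}. Different
transitions leaving the same state share no choice. The automaton accepts a tree
of height $h$ if there are choices $c_0,\ldots,c_h$ and an assignment of states
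to nodes with two properties. The root has an initial state, and each node of
level $i$ matches, in its state, symbol, and children's states, a transition
whose choice set contains $c_i$. These data form an \emph{accepting run}, and
$\cL(\cA)$ is the set of accepted trees. A state and a choice determine at most
one transition, so in an accepting run
\begin{equation}\label{eq:same}
\text{nodes with equal depth and equal state have equal subtrees,}
\end{equation}
as observed in~\cite{LSTA}.

We do not require accepted trees to be perfect. The semantics of~\cite{BKPS},
which does, is a special case. As noted there, using even choices on internal
transitions and odd choices on leaf transitions restricts a language to its
perfect trees. Moreover, if $L$ consists of perfect trees, then the truth of
$L\subseteq\cL(\cB)$ is the same under both semantics.

Call an LSTA \emph{plain} if it has one initial state and singleton choice sets.
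The union of two plain LSTAs with choices in $[d_1]$ and $[d_2]$ is accepted by a
plain LSTA with choices in $[d_1+d_2]$: add a fresh initial state with copies of
the transitions of both initial states, and number these copies consecutively.

\subsection{Codes of trees}

Two nodes on the same level belong to the same \emph{class} if their subtrees are
equal. We number the classes of each level $1,2,\ldots$ in the order of their
leftmost nodes. A class is described by the term $\sigma$ if its nodes are leaves
labeled $\sigma$. It is described by $\sigma(p_0,p_1)$ if they are labeled
$\sigma$ and their children have classes $p_0,p_1$. Let $a_i$ be the tuple of
terms describing the classes of level $i$. The \emph{code} of a tree $T$ of
height $h$ is the word $\code(T)=a_0\cdots a_h$. This is the analog for trees of
the canonical decision diagrams in~\cite{SOFA}.

A \emph{layer} is a nonempty tuple $a=(a[1],\ldots,a[\inn(a)])$ of distinct terms
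whose indices, in order of first occurrence, are $1,\ldots,\out(a)$ for some
$\out(a)\geq0$. The codes are exactly the words of layers satisfying
\begin{equation}\label{eq:code}
\inn(a_0)=1,\qquad \out(a_i)=\inn(a_{i+1})\ \ (i<h),\qquad \out(a_h)=0.
\end{equation}
Indeed, the leftmost node of a class is a child of the leftmost node of its
parent's class, so the order of leftmost nodes is the order of first occurrences
in the preceding layer. Conversely, a word satisfying~\eqref{eq:code} unfolds
into a tree, and backward induction shows that different entries of a layer
unfold into different subtrees. Note that no code is a proper prefix of another.

Let $\Pre_a(p')$ be the set of pairs $(p,b)$ such that $a[p]=\sigma(p_0,p_1)$ and
$p_b=p'$. The number $\mult_i(p)$ of nodes in class $p$ of level $i$ satisfies
\begin{equation}\label{eq:mult}
\mult_0(1)=1,\qquad
\mult_{i+1}(p')=\sum_{(p,b)\in\Pre_{a_i}(p')}\mult_i(p).
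\end{equation}

\subsection{Growth of regular languages}

A nondeterministic finite automaton (NFA) $\cM$ may have several initial states.
It is \emph{trim} if every state lies on an accepting path. We write $\deg(\cM)$
for the largest number of transitions leaving one state. A word language is
\emph{sparse} if its number of words of length $n$ is bounded by a polynomial in
$n$. A \emph{fork} consists of two closed walks at one state that have equal
length and different labels. The next lemma is classical~\cite{GS,SYZS,KRS}. We
include a proof for the explicit bounds.

\begin{lemma}\label{lem:growth}
The language of a trim NFA with $m$ states is sparse if and only if there is no
fork. In that case every accepted word is a product of at most $2m$ powers $v^e$
with $|v|\leq m$. Otherwise, a fork can be found in polynomial time.
\end{lemma}
\begin{proof}
A fork of length $\ell$ yields $2^j$ accepted words of length $j\ell+O(1)$ for
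every $j$. To find one, follow two walks simultaneously and set a flag once their
labels differ. There is a fork at $q$ exactly when $(q,q,1)$ is reachable from
$(q,q,0)$.

Suppose there is no fork. Cut an accepting path at the last visit to its first
state $q$, take the next transition if there is one, and repeat. There are at
most $m$ rounds. If the closed walk removed at $q$ has a nonempty label $u$, let
$v$ label a shortest nonempty closed walk at $q$. Then $|v|\leq m$ and
$u^{|v|}=v^{|u|}$, so $u=v^ev'$ for a proper prefix $v'$ of $v$. Each round thus
contributes one power and one word of length at most $m$. Only $O(n^{2m})$ such
products have length $n$.\qed
\end{proof}

\section{Inclusion with a fixed left-hand side}

A set $L$ of trees has \emph{polynomial growth} if $\code(L)$ is sparse, that is,
if it has polynomially many trees of each height. Otherwise it has
\emph{exponential growth}, a name justified for LSTA languages by
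Lemmas~\ref{lem:growth} and~\ref{lem:to-words}. It has \emph{bounded width} if
one constant bounds the widths of all levels of its trees. We need one further
property, which combines growth and width.

\begin{definition}
A factor $a_i\cdots a_j$ of $\code(T)$ is an \emph{$N$-wide slice} of $T$ if the
levels $i,\ldots,j$ all have width at least $N$. Let $S_N(L)$ consist of the
empty word and the $N$-wide slices of trees in $L$. We call $L$ \emph{rich} if
there is no $N\geq1$ for which $S_N(L)$ is sparse.
\end{definition}

Rich languages have unbounded width, so exactly one of the following cases
applies to each $L$.

\begin{theorem}\label{thm:main}
Let $L$ be an LSTA language. Then $\Incl(L)$ is
\begin{enumerate}
\item in logarithmic space if $L$ is finite;
\item \coNP-complete if $L$ is infinite with bounded width and polynomial growth;
\item \PSPACE-complete if $L$ has bounded width and exponential growth;
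\item \coNEXP-complete if $L$ has unbounded width and is not rich;
\item \EXPSPACE-complete if $L$ is rich.
\end{enumerate}
Hardness holds for plain LSTAs $\cB$ with $\cL(\cB)\subseteq L$. In cases~4
and~5, the number of choices of $\cB$ can also be bounded by a constant depending
only on $L$.
\end{theorem}

In particular, unless $\NEXP=\EXPSPACE$, the rich languages are exactly those
for which inclusion is \EXPSPACE-hard. We prove the theorem in
Sections~\ref{sec:words}--\ref{sec:lower}.

\begin{corollary}\label{cor:perfect}
Let $L$ be an LSTA language of perfect trees. Then $\Incl(L)$ is in logarithmic
space if $L$ is finite, \coNEXP-complete if $L$ is infinite with polynomial
growth, and \EXPSPACE-complete otherwise. Hardness holds under the restrictions
of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
Level $i$ has width $2^i$, so an infinite $L$ has unbounded width. It remains to
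show that $L$ is rich exactly when it has exponential growth. By
Lemma~\ref{lem:to-words} below, $\code(L)$ is a regular language over a finite
alphabet. Each code consists of at most $\lceil\log_2N\rceil$ letters followed by
a word of $S_N(L)$. Hence, if some $S_N(L)$ is sparse, so is $\code(L)$.
Conversely, if $\code(L)$ is sparse, a trim NFA for it has no fork. Making all
states initial and final gives an NFA without forks for $S_1(L)$.\qed
\end{proof}

\begin{example}\label{ex:perfect}
Consider quantum states on any positive number of qubits, written with a single
internal symbol. The all-zero states, the GHZ states
$(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$, and the basis states of Hamming
weight one each give a \coNEXP-complete problem. The set of all basis states
gives an \EXPSPACE-complete one.

Both cases occur with one state. The transitions
$q\xrightarrow{\{1\}}\sigma(q,q)$ and $q\xrightarrow{\{2\}}\#$ generate one tree
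per height. Adding $q\xrightarrow{\{3\}}\tau(q,q)$ gives a rich language of
perfect trees.\qed
\end{example}

\begin{example}
Take one internal symbol $\sigma$ and one leaf symbol $\#$. The trees in which
every $1$-child is a leaf fall under case~2. Those in which every internal node
has a leaf child fall under case~3. Now consider the LSTA with initial state $s$
and transitions
\[
s\xrightarrow{\{1,2\}}\sigma(s,t),\qquad s\xrightarrow{\{3\}}\#,\qquad
t\xrightarrow{\{1\}}\sigma(t,t),\qquad t\xrightarrow{\{2,3\}}\#.
\]
Its language has unbounded width and $2^{h-1}$ trees of each height $h\geq1$.
However, choice $2$ is always followed by a level of width two. In a $3$-wide
slice, all levels except possibly the last therefore use choice $1$ and have the
same layer. Thus $S_3$ is sparse, and case~4 applies despite exponential
growth.\qed
\end{example}

\section{From LSTAs to word automata and back}\label{sec:words}

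The first construction records which class each state of a level generates. It is
a variant of the bookkeeping in the inclusion algorithm of~\cite{LSTA}.

Let $\cB=(Q,I,\Sigma,\Delta)$. The states of the NFA $\cN(\cB)$ are the maps from
a subset of $Q$ onto some $[j]$, $j\geq0$. The maps $\{q\mapsto1\}$ with $q\in I$
are initial, and the empty map is final. For a layer $a$, there is a transition
$f\xrightarrow{a}g$ if $f$ has range $[\inn(a)]$ and some choice $c$ satisfies
the following conditions.
\begin{itemize}
\item Every $q\in\dom f$ has a transition $\delta_q$ whose choice set contains
$c$, and $\dom g$ is the set of child states of these transitions.
\item If $\delta_q$ produces the leaf $\sigma$, then $a[f(q)]=\sigma$. If it
produces $\sigma(q_0,q_1)$, then $a[f(q)]=\sigma(g(q_0),g(q_1))$.
\end{itemize}
States and transitions have polynomial-size descriptions and can be recognized in
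polynomial time. In particular, $\cN(\cB)$ can be built in exponential time.

\begin{lemma}\label{lem:to-words}
The NFA $\cN(\cB)$ accepts $\code(\cL(\cB))$. If it reaches $f$ on the first $i$
letters of the code of any tree $T$, then $|\dom f|$ is at most the width of
level $i$ of $T$.
\end{lemma}
\begin{proof}
Given an accepting run of $\cB$, let $f_i$ map each state on level $i$ to the
class of the nodes carrying it. This is well defined by~\eqref{eq:same}. These
maps, followed by the empty map, form an accepting path on the code.

Conversely, in a transition $f\xrightarrow{a}g$ the range of $g$ is $[\out(a)]$,
so every accepted word satisfies~\eqref{eq:code}. Consider a path
$f_0,\ldots,f_i$ from an initial state on a prefix of $\code(T)$. Use its choices
to assign states to the levels $0,\ldots,i$ of $T$ from the root down. By
induction on $j$, the states on level $j$ form $\dom f_j$, and a node with state
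$q$ has class $f_j(q)$. Hence the transitions used match the symbols of $T$. This
proves the bound, and gives an accepting run if the path is accepting.\qed
\end{proof}

\begin{lemma}\label{lem:to-trees}
Let $\cM$ be an NFA with one initial state that accepts only codes. One can
construct in polynomial time a plain LSTA, with choices in $[\deg(\cM)]$, that
accepts exactly the trees whose codes $\cM$ accepts.
\end{lemma}
\begin{proof}
The empty language is trivial, so assume that $\cM$ is trim, with initial state
$s_0$. Use states $(s,p)$, starting from $(s_0,1)$. If $s\xrightarrow{a}s'$ is
the $c$th transition leaving $s$ and $p\leq\inn(a)$, add
\[
(s,p)\xrightarrow{\{c\}}\sigma\quad\text{or}\quad
(s,p)\xrightarrow{\{c\}}\sigma\bigl((s',p_0),(s',p_1)\bigr),
\]
according to whether $a[p]$ is $\sigma$ or $\sigma(p_0,p_1)$. An accepting path
of $\cM$ gives an accepting run on the tree it encodes.

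In any accepting run, the nodes of a level share their first component, so the
choices trace a path of $\cM$. Its label $a_0\cdots a_h$ is a prefix of an
accepted code. Inductively, the second components on level $i$ form
$[\inn(a_i)]$. The last level has only leaves, so $\out(a_h)=0$ and the label is
the code of the tree. As no code properly extends another, the path is
accepting.\qed
\end{proof}

\paragraph{Recording sizes.}
Until the end of Section~\ref{sec:lower}, fix a nonempty language $L$ accepted by
an LSTA with $k$ states. (The empty language is trivial in
Theorem~\ref{thm:main}.) By~\eqref{eq:same}, every level of a tree in $L$ has at
most $k$ classes. Let $\cD$ be a trim deterministic automaton (DFA) for
$\code(L)$, with $|\cD|$ states and finite alphabet $\Gamma$.
By~\eqref{eq:code}, the layers $a$ leaving a nonfinal state $s$ have a common
value $\kappa(s)=\inn(a)$. No transition leaves a final state, and there we put
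$\kappa(s)=0$.

For $N\geq1$, define an NFA with states $(s,\mu,\eta)$, where
$\mu,\eta\colon[\kappa(s)]\to\{0,\ldots,N\}$. It has a transition
$(s,\mu,\eta)\xrightarrow{a}(s',\mu',\eta')$ if $s\xrightarrow{a}s'$ in $\cD$
and, for all $p$ and $p'$,
\begin{align*}
\mu'(p')&=\min\Bigl\{N,\sum\nolimits_{(p,b)\in\Pre_a(p')}\mu(p)\Bigr\},\\
\eta(p)&=\begin{cases}
0&\text{if }a[p]=\sigma,\\
\min\{N,\,1+\max\{\eta'(p_0),\eta'(p_1)\}\}&\text{if }a[p]=\sigma(p_0,p_1).
\end{cases}
\end{align*}
A state is initial if $s$ is initial and $\mu(1)=1$, and final if $s$ is final.
Let $\cG_N$ be the result of trimming this NFA. It has at most $|\cD|(N+1)^{2k}$
states, which is polynomial in $N$.

Every $T\in L$ has exactly one accepting path in $\cG_N$. In the state \emph{at
level $i$}, reached after $i$ letters, $\mu(p)$ is $\mult_i(p)$ truncated at $N$,
by forward induction. Likewise, $\eta(p)$ is the height of the subtrees of class
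$p$ truncated at $N$, by backward induction. Let $\cW_N$ keep only the
transitions leaving states with $\sum_p\mu(p)\geq N$, and make all its states
initial and final. Since $\cG_N$ is trim, $\cW_N$ accepts $S_N(L)$.

\section{Upper bounds}\label{sec:upper}

Let the input $\cB$ have $n$ states. We restrict $\cN(\cB)$ to the alphabet
$\Gamma$ and to the at most $(k+1)^n$ maps with range contained in $[k]$. A
\emph{counterexample} is a tree in $L\setminus\cL(\cB)$.

\begin{lemma}\label{lem:short}
A counterexample of minimum height has at most $|\cD|\,2^{(k+1)^n}$ levels. For
every $N\geq1$, at most $|\cD|\,2^{(kn+1)^N}$ of them have width less than $N$.
\end{lemma}
\begin{proof}
After $i$ letters of its code, let $s_i$ be the state of $\cD$, and let $X_i$ be
the set of states reached by $\cN(\cB)$. If $(s_i,X_i)=(s_j,X_j)$ with $i<j$,
deleting the letters in between gives a shorter word accepted by $\cD$ and
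rejected by $\cN(\cB)$. This word is the code of a counterexample, contradicting
minimality. The pairs are thus distinct, which gives the first bound. If level
$i$ has width less than $N$, then every map in $X_i$ has fewer than $N$ arguments
by Lemma~\ref{lem:to-words}. There are at most $(kn+1)^N$ such maps.\qed
\end{proof}

\begin{proposition}\label{prop:upper}
The upper bounds of Theorem~\ref{thm:main} hold.
\end{proposition}
\begin{proof}
We use products of powers $v_1^{e_1}\cdots v_t^{e_t}$, with binary exponents, as
certificates. Whether an NFA accepts such a product can be checked by repeated
squaring of Boolean matrices, in time polynomial in the sizes of the NFA and the
certificate.

\emph{Case 1.} For each of the finitely many trees, try all assignments of
transitions to nodes and of choices to levels. This needs a constant number of
pointers into the input.

\emph{Cases 2 and 3.} Choose $N$ larger than all widths in $L$. By
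Lemma~\ref{lem:to-words}, deleting the states of $\cN(\cB)$ with at least $N$
arguments does not affect acceptance of words in $\code(L)$. The remaining NFA
can be built in polynomial time, and inclusion of NFAs is in \PSPACE. If $L$ has
polynomial growth, every word of $\code(L)$ is a product of at most $2|\cD|$
powers of words of length at most $|\cD|$, by Lemma~\ref{lem:growth}. For a
counterexample of minimum height, the second bound of Lemma~\ref{lem:short} shows
that the exponents have polynomially many bits. This gives membership in \coNP.

\emph{Case 4.} Choose $N$ such that $S_N(L)$ is sparse, and let $m$ be the number
of states of $\cW_N$. Both are constants. Take a counterexample of minimum height
and cut its code at the levels of width less than $N$. By Lemma~\ref{lem:short},
this gives exponentially many pieces, each a single letter or a word of $S_N(L)$.
By Lemma~\ref{lem:growth}, each piece is a product of at most $2m$ powers of
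words of length at most $m$. The exponents have $O((k+1)^n)$ bits. The whole code
thus has a certificate of exponential size, which we guess and check against
$\cD$ and $\cN(\cB)$ in exponential time.

\emph{Case 5.} Test inclusion of $\cD$ in the exponential-size NFA $\cN(\cB)$.
This takes exponential space, as was known from~\cite{LSTA}.\qed
\end{proof}

\section{Lower bounds}\label{sec:lower}

All four lower bounds reduce from universality of word automata. We find a family
of trees $T_w$ in $L$, indexed by words. We then build an LSTA that accepts $T_w$
exactly when the word automaton accepts $w$, and that accepts all other trees of
$L$ unconditionally.

\subsection{Universality of word automata}

Universality of NFAs is \PSPACE-complete over $\{0,1\}$ and \coNP-complete over
$\{0\}$~\cite{MS,SM}. We also need the succinct versions. A \emph{circuit
automaton} $\cC$ is an NFA over $\{0,1\}$ whose states are the bit strings of a
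given length. The all-zero string is its initial state, and its transition
relation and final states are given by Boolean circuits. Write $K(\cC)$ for its
language. The following lemma uses the standard arguments of~\cite{MS,SM}.

\begin{lemma}\label{lem:circuit}
For circuit automata, deciding $\{0,1\}^*\subseteq K(\cC)$ is \EXPSPACE-hard, and
deciding $\{0\}^*\subseteq K(\cC)$ is \coNEXP-hard.
\end{lemma}
\begin{proof}
Take a deterministic one-tape machine for an \EXPSPACE-complete problem that
idles after halting. Write its successive configurations on a given input as
words of a common exponential length $R$, each starting with a separator, and
concatenate them into $\gamma_0\gamma_1\cdots$. Each of
$\gamma_0,\ldots,\gamma_R$ is computable from its position in polynomial time.
For $t\geq1$, the symbol $\gamma_{t+R}$ is a fixed function of
$\gamma_{t-1}\gamma_t\gamma_{t+1}$. Encode symbols by bit blocks of fixed length.
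Let $\cC$ accept a word if it is not a sequence of valid blocks, contains no
accepting state of the machine, or violates one of these two rules. Guessing and
checking a defect needs a binary counter and constantly many stored symbols. Now
$\cC$ is universal exactly when the machine rejects.

For the second claim, take a 3-CNF formula with variables
$\xi_1,\ldots,\xi_{2^p}$ and $2^p$ clauses, given by a circuit that maps $j$ to
the $j$th clause. Its satisfiability is \NEXP-complete~\cite{PY}. For $i\leq2^p$,
the $i$th prime $\pi_i$ has $O(p)$ bits and can be found in polynomial space. Let
$\beta_t$ be the assignment that makes $\xi_i$ true exactly when $\pi_i$ divides
$t$. Every assignment has this form.

On its first letter, $\cC$ guesses $j$. It then computes clause $j$ and the
primes of its variables, making one machine step per letter. Using a counter, it
waits until exactly $t_0$ letters have been read, where $t_0$ is an exponential
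bound that suffices for all $j$. Afterwards it counts letters modulo the three
primes. It accepts all words shorter than $t_0$, and accepts after $t_0+t$
letters if $\beta_t$ falsifies clause $j$. Hence $\{0\}^*\subseteq K(\cC)$
exactly when the formula is unsatisfiable.\qed
\end{proof}

\subsection{Families of trees within the fixed language}

Let $\Omega$ be $\{0\}$ or $\{0,1\}$. An \emph{$\Omega$-lasso} in $\cG_N$
consists of a path $x$ from an initial state to a state $o$, a nonempty closed
walk $u_b$ at $o$ for each $b\in\Omega$, and a path $z$ from $o$ to a final
state. If $\Omega=\{0,1\}$, then $u_0,u_1$ must form a fork. For
$w=b_1\cdots b_j\in\Omega^*$, let $T_w\in L$ be the tree whose code labels
$xu_{b_1}\cdots u_{b_j}z$. The map $w\mapsto T_w$ is injective.

A state $(s,\mu,\eta)$ of $\cG_N$ is \emph{thick} if $\mu(p)=\eta(p)=N$ for some
$p$. The least such $p$ is its \emph{designated class}. This class has at least
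$N$ nodes, and their subtrees have height at least $N$. A lasso is \emph{thick}
if all states on its closed walks are thick.

\begin{lemma}\label{lem:lasso}
If $L$ has unbounded width, every $\cG_N$ has a thick $\{0\}$-lasso. If $L$ is
rich, every $\cG_N$ has a thick $\{0,1\}$-lasso. These lassos can be computed in
time polynomial in $N$.
\end{lemma}
\begin{proof}
Put $N'=kN2^N$. Suppose that level $i+N$ of a tree in $L$ has width at least
$N'$. A node of level $i$ has at most $2^N$ descendants there, so at least $kN$
nodes of level $i$ have one. At least $N$ of these nodes share a class. Hence the
state at level $i$ is thick.

Let $\cH$ be the restriction of $\cG_N$ to thick states, all made initial and
final. We have shown that every word of $S_{N'}(L)$ of length greater than $N+1$
is a word accepted by $\cH$ followed by $N+1$ letters. If $L$ is rich, the
language of $\cH$ is therefore not sparse, and $\cH$ has a fork.

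Widths at most double from one level to the next, so a level of width at least
$2^jN'$ ends an $N'$-wide slice of length $j+1$. If $L$ has unbounded width,
$\cH$ thus accepts arbitrarily long words and has a cycle.

The fork or cycle, and the paths $x$ and $z$, are found by graph search in time
polynomial in the size of $\cG_N$. The exponential number $N'$ is used only to
prove that they exist.\qed
\end{proof}

\begin{lemma}\label{lem:fill}
Given an $\Omega$-lasso, one can construct in polynomial time a plain LSTA with
choices in $[\,|\Gamma|\,]$ that accepts $L\setminus\{T_w:w\in\Omega^*\}$.
\end{lemma}
\begin{proof}
Identify the paths of the lasso with their labels, and let
$P=x\{u_b:b\in\Omega\}^*$. A chain for $x$, a trie for the equally long words
$u_b$, and a sink give a complete DFA of linear size for $P$ with a single final
state $o$. Attach a chain for $z$ at $o$ to obtain an NFA for $Pz$.

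Each reachable set in the subset construction contains one DFA state and possibly
some positions of the attached chain. Suppose that the furthest such position is
$j\geq1$. Then the input consists of a word of $P$ followed by the first $j$
letters of $z$, and every path that entered the chain earlier has stopped. The
set is therefore the one reached from $\{o\}$ on those $j$ letters. So at most
$|z|$ reachable sets meet the chain, and $Pz$ has a DFA of linear size. Intersect
its complement with $\cD$ and apply Lemma~\ref{lem:to-trees}.\qed
\end{proof}

\subsection{Storing bits along a thick lasso}

We now implement a delay line, which returns every written bit $n$ levels later.
Fix $n\geq1$ and an offset $d\geq0$. A \emph{signal word} is a word
\[
(e_0,r_0,y_0)\cdots(e_h,r_h,y_h)
\]
in which $e_0\cdots e_h$ is the sequence of transitions of an accepting path of
$\cG_{2n}$, and $r_t,y_t$ are bits. We think of $r_t$ as read and $y_t$ as
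written on level $t$. The \emph{tree} of the signal word is the one encoded by
this path. Level $i$ is a \emph{checkpoint} if $i\equiv d\pmod n$ and $e_i$
leaves a thick state. In that case $i+2n\leq h$. The word is \emph{faithful} if
\begin{equation}\label{eq:faithful}
r_{i+n+j}=y_{i+j}\qquad\text{for all checkpoints $i$ and all $0\leq j<n$}.
\end{equation}

\begin{lemma}\label{lem:delay}
Let $\cM$ be an NFA with one initial state that accepts only signal words. In
time polynomial in $n$, $d$, and the size of $\cM$, one can construct a plain
LSTA with choices in $[\deg(\cM)]$ that accepts exactly the trees of the faithful
words accepted by $\cM$.
\end{lemma}
\begin{proof}
We first number the nodes within each class, using the standard order on paths of
an ordered Bratteli diagram~\cite{HPS}. The root has \emph{index} $0$. Suppose
that a node of level $i$ has class $p$ and index $\iota$, and that its $b$-child
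has class $p_b$. This child has index
\begin{equation}\label{eq:index}
\iota+\sum_{\substack{(p',b')\in\Pre_{a_i}(p_b)\\ (p',b')<(p,b)}}\mult_i(p'),
\end{equation}
where pairs are ordered lexicographically. By~\eqref{eq:mult} and induction, the
nodes in class $p$ of level $i$ receive the indices $0,\ldots,\mult_i(p)-1$, each
exactly once. The child's index truncated at $n$ is determined by $p$, $b$, the
parent's truncated index, and $e_i$, since $e_i$ supplies the layer and the
multiplicities truncated at $2n$.

\smallskip\noindent\emph{Construction.}
As before, assume that $\cM$ is trim, with initial state $s_0$. A \emph{record}
is a pair of an \emph{address} in $\{0,\ldots,n-1\}$ and a bit. The LSTA has
states
\[
(s,p,\iota,j,\rold,\rnew),
\]
where $s$ is a state of $\cM$, $p\in[k]$, $0\leq\iota\leq n$, $0\leq j<n$, and
each of $\rold,\rnew$ is a record or $\bot$. The initial state is
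$(s_0,1,0,(-d)\bmod n,\bot,\bot)$.

Let $s\xrightarrow{(e,r,y)}s'$ be the $c$th transition leaving $s$, let $a$ be
the label of $e$, and suppose $p\leq\inn(a)$. The transition with choice set
$\{c\}$ is defined by the following steps, in order.
\begin{enumerate}
\item If $j=0$, replace $\rold$ by $\rnew$ and reset $\rnew$ to $\bot$. If in
addition $e$ leaves a thick state with designated class $p$ and $\iota<n$, set
$\rnew$ to $(\iota,0)$.
\item If $\rold=(j,1-r)$, there is no transition.
\item If $\rnew$ has address $j$, set its bit to $y$.
\item If $a[p]=\sigma$, produce the leaf $\sigma$. If $a[p]=\sigma(p_0,p_1)$,
produce $\sigma$ with $b$-child $(s',p_b,\iota_b,(j+1)\bmod n,\rold,\rnew)$,
where $\iota_b$ is the index~\eqref{eq:index} truncated at $n$.
\end{enumerate}
The automaton is plain and has $O(kn^4)$ states per state of $\cM$.

\smallskip\noindent\emph{Correctness.}
Without step~2, the last four components restrict nothing. As in
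Lemma~\ref{lem:to-trees}, accepting runs would then correspond to accepting paths
of $\cM$, each run being on the tree of its signal word. Fix such a path and its
run. We show that step~2 blocks the run exactly when~\eqref{eq:faithful} fails.

Records are created only at checkpoints. Let $i$ be a checkpoint and $0\leq j<n$.
The designated class has at least $2n$ nodes, so exactly one node $v$ of level
$i$ creates a record with address $j$. After step~1, the nodes in the subtree of
$v$ hold this record as $\rnew$ on levels $i,\ldots,i+n-1$, and as $\rold$ on
levels $i+n,\ldots,i+2n-1$. It is then discarded. All copies on level $i+j$
receive the bit $y_{i+j}$, which is never changed afterwards. The copies are
tested only on level $i+n+j$, against $r_{i+n+j}$. Since the subtree of $v$ has
height at least $2n$, some copy reaches that level. The tests of step~2 are thus
precisely the equations~\eqref{eq:faithful}.\qed
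\end{proof}

\begin{lemma}\label{lem:simulate}
Suppose that $L$ has unbounded width and $\Omega=\{0\}$, or that $L$ is rich and
$\Omega=\{0,1\}$. Given a circuit automaton $\cC$, one can compute in polynomial
time an $\Omega$-lasso and a plain LSTA with constantly many choices that accepts
$\{T_w:w\in K(\cC)\cap\Omega^*\}$. For two given circuit automata, the same lasso
can be used.
\end{lemma}
\begin{proof}
We simulate $\cC$ with $n$ one-bit registers, initially zero, and a finite
control of polynomial size. The registers hold the current state, a successor
state, and the values of all gates. An \emph{instruction} reads one register,
overwrites it, and updates the control, with at most two possible outcomes.

A step on a letter $b$ is a sequence of $m$ instructions. It guesses the
successor bit by bit, evaluates the transition circuit gate by gate, and blocks
if the result is $0$. It then evaluates the final-state circuit on the successor,
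keeps the result as a \emph{flag} in the control, and copies the successor over
the current state. Initially, the flag says whether the initial state is final.
Both $n$ and $m$ are polynomial and can be increased by padding.

Compute a thick $\Omega$-lasso in $\cG_{2n}$ by Lemma~\ref{lem:lasso}, and
replace each $u_b$ by $u_b^{mn}$. The result depends only on $L$, $\Omega$, $n$,
and $m$, which gives the last claim. Each $u_b$ now splits into at least $m$
\emph{phases} of $n$ transitions. Put $d=|x|$. On a path
$xu_{b_1}\cdots u_{b_t}z$, every phase starts at a checkpoint.

Define an NFA $\cM$ that reads signal words over such paths. It ignores the bits
$r,y$ along $x$ and $z$, and may start $z$ only if the flag is set. On entering a
closed walk, it guesses $b$ and then checks that the transitions spell $u_b$.
Position $j$ of a phase, counted from $0$, serves register $j$. The old value of
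this register is taken to be $r$, except in the very first phase, where $r$ is
ignored and the old value is $0$. The automaton requires $y$ to be the new value.
In each of the first $m$ phases of $u_b$, it executes the next instruction of the
step on $b$, at the position of the register concerned. At all other positions,
the new value equals the old one. This NFA has polynomial size and one initial
state, and $\deg(\cM)$ is bounded by an absolute constant.

In a faithful word, each phase after the first reads what the preceding phase
wrote. A faithful word accepted by $\cM$ therefore gives an accepting computation
of $\cC$ on $b_1\cdots b_t$. Conversely, such a computation determines the
written bits in all phases. Write $0$ on all other levels, and put $r_i=y_{i-n}$
for $i\geq n$ and $r_i=0$ for $i<n$. The resulting word is faithful and accepted
by $\cM$. Lemma~\ref{lem:delay} now gives the LSTA.\qed
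\end{proof}

\subsection{Proof of the classification}

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:upper}, only hardness remains. Let $\Omega=\{0\}$ in
cases~2 and~4, and $\Omega=\{0,1\}$ in cases~3 and~5. We first construct a plain
LSTA for $\{T_w:w\in K\}$, where $K\subseteq\Omega^*$ is the language of a given
word automaton.

In cases~2 and~3, $K$ is given by an ordinary NFA. The trim automaton $\cG_1$
accepts $\code(L)$, so it has a cycle in case~2 and a fork in case~3. This gives
a fixed $\Omega$-lasso. Substitute the label of $u_b$ for each letter $b$ of the
NFA, and add the labels of $x$ and $z$ at the two ends. After reducing to one
initial state, apply Lemma~\ref{lem:to-trees}. In cases~4 and~5, we take
$K=K(\cC)\cap\Omega^*$ for a circuit automaton $\cC$ and apply
Lemma~\ref{lem:simulate}.

Let $\cB$ be the union of this LSTA with that of Lemma~\ref{lem:fill}. Since
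$w\mapsto T_w$ is injective,
\[
\cL(\cB)=L\setminus\{T_w:w\in\Omega^*\setminus K\}.
\]
Thus $L\subseteq\cL(\cB)$ exactly when $K=\Omega^*$. Hardness follows
from~\cite{MS,SM} and Lemma~\ref{lem:circuit}. The automaton $\cB$ is plain, and
in cases~4 and~5 it has $|\Gamma|+O(1)$ choices.\qed
\end{proof}

\begin{corollary}\label{cor:equivalence}
For a fixed LSTA language $L$, deciding whether a given LSTA $\cB$ satisfies
$\cL(\cB)=L$ is \PSPACE-complete in cases~1--3 of Theorem~\ref{thm:main},
\coNEXP-complete in case~4, and \EXPSPACE-complete in case~5. Here the alphabet
of $\cB$ is part of the input.
\end{corollary}
\begin{proof}
To refute $\cL(\cB)\subseteq L$, guess an accepting path of $\cN(\cB)$ step by
step and check that its label lies outside the fixed regular language $\code(L)$.
This takes polynomial space, so the upper bounds follow from
Theorem~\ref{thm:main}. Its hard instances satisfy $\cL(\cB)\subseteq L$, which
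gives hardness in cases~4 and~5. For \PSPACE-hardness, we reduce from LSTA
emptiness, which is \PSPACE-complete~\cite{LSTA}. Rename the symbols of the given
automaton so that none occurs in $L$, and take the union with an LSTA for
$L$.\qed
\end{proof}

\section{The left-hand automaton as input}

\subsection{Languages of polynomial growth}

For polynomial growth, the improvement from \EXPSPACE{} to \coNEXP{} does not
depend on fixing the automaton. The lower bound below also shows that the
$\mathbf{\Pi}_2^{\mathbf P}$ bound of~\cite{BKPS} does not extend from acyclic
automata to finite languages, unless $\mathbf{\Pi}_2^{\mathbf P}=\coNEXP$.

\begin{theorem}\label{thm:uniform}
Given LSTAs $\cA$ and $\cB$ such that $\cL(\cA)$ has polynomial growth, deciding
$\cL(\cA)\subseteq\cL(\cB)$ is \coNEXP-complete. Hardness holds even if both
languages are finite sets of perfect trees.
\end{theorem}
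\begin{proof}
Build and trim $\cN(\cA)$ and $\cN(\cB)$ in exponential time, and let $m$ and
$m'$ be their numbers of states. If inclusion fails, some word of length at most
$m2^{m'}$ is accepted by the first and rejected by the second. By
Lemma~\ref{lem:growth}, it is a product of at most $2m$ powers of words of length
at most $m$. This certificate has exponential size and is checked as in
Proposition~\ref{prop:upper}.

For hardness, take a succinct 3-CNF formula with $2^p$ variables as in
Lemma~\ref{lem:circuit}. Let the circuit automaton $\cC_1$ accept all words of
length $2^p$. Let $\cC_2$ accept those that, read as assignments, falsify some
clause. It guesses the clause and locates its variables with a counter. Then
$K(\cC_1)\subseteq K(\cC_2)$ exactly when the formula is unsatisfiable. Apply
Lemma~\ref{lem:simulate} to both automata, with a common lasso in the rich
one-state language of Example~\ref{ex:perfect}.\qed
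\end{proof}

\subsection{Deciding which case applies}

\begin{theorem}\label{thm:effective}
Given an LSTA $\cA$, one can compute which case of Theorem~\ref{thm:main} applies
to $\cL(\cA)$. Finiteness and polynomial growth, and hence the case of
Corollary~\ref{cor:perfect}, can be decided in polynomial space.
\end{theorem}

Richness quantifies over all widths. To decide it, we use Colcombet's theorem
that boundedness is decidable for cost monadic logic on finite
words~\cite[Thm.~2.1]{Col}. In negated form, it reads as follows. Let $\psi(N)$
be a monadic second-order sentence over finite words that may also contain atoms
$|X|>N$, provided that they occur positively. Then it is decidable whether, for
every $N$, some word satisfies $\psi(N)$.

\begin{proof}[of Theorem~\ref{thm:effective}]
The language $L=\cL(\cA)$ is infinite exactly when the trim part of $\cN(\cA)$
has a cycle, and has exponential growth exactly when it has a fork. Both tests
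reduce to reachability in graphs whose vertices and edges have polynomial
descriptions, so they take polynomial space. From now on let $L$ be infinite, and
compute $k$, $\Gamma$, and $\cD$ as in Section~\ref{sec:words}.

\smallskip\noindent\emph{Width.}
Call a class $p$ of level $i\geq1$ a \emph{merge} if $|\Pre_{a_{i-1}}(p)|\geq2$.
Call a level \emph{$N$-merged} if some branch from the root to that level meets
more than $N$ merges. By~\eqref{eq:mult}, multiplicities never decrease along a
branch and increase at every merge. An $N$-merged level thus has width greater
than $N$. Each sum in~\eqref{eq:mult} has at most $2k$ terms, so by induction a
level that is not $N$-merged has width at most $k(2k)^N$.

On codes, being $N$-merged is expressible with a positive atom: guess the classes
of a branch with $k$ set variables, and guess a set $X$ of levels on which it
meets merges, with $|X|>N$. Now $L$ has unbounded width exactly when, for every
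$N$, some word accepted by $\cD$ has an $N$-merged level. This is decidable.

\smallskip\noindent\emph{Richness.}
An \emph{$N$-cube} is a set
\[
x\{\alpha_1,\beta_1\}\cdots\{\alpha_t,\beta_t\}z\subseteq\code(L),
\qquad t>N,\quad|\alpha_j|=|\beta_j|,\quad\alpha_j\neq\beta_j,
\]
in each of whose words all levels between $x$ and $z$ are $N$-merged. We claim
that $L$ is rich exactly when there is an $N$-cube for every $N$.

If $L$ is rich, take $N'>k(2k)^N$ and a fork of $\cW_{N'}$. Complete it to a
lasso in $\cG_{N'}$ and repeat the choice between its two walks $N+1$ times. The
labels form an $N$-cube.

Conversely, suppose that $S_{N_0}(L)$ is sparse, and take a trim DFA for it with
$m$ states. Assume there is an $N$-cube with $N\geq\max\{N_0,m\}$. This DFA
accepts all of $\{\alpha_1,\beta_1\}\cdots\{\alpha_t,\beta_t\}$. From a state $q$
reached on the first $j-1$ factors, at least one of $\alpha_j,\beta_j$ leaves the
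strongly connected component of $q$. Otherwise both would extend to closed walks
$u,v$ at $q$, and $uv,vu$ would be a fork. Always selecting a word that leaves
gives a path through more than $m$ components, a contradiction. This proves the
claim.

Finally, represent a cube by a word over $\Gamma\times\Gamma$ with tracks
$x\alpha_1\cdots\alpha_tz$ and $x\beta_1\cdots\beta_tz$. The sentence $\psi(N)$
guesses the middle interval and the set $X$ of first positions of its factors,
with $|X|>N$. It states that the tracks agree outside the interval and differ
within every factor. For every union $Y$ of factors, it considers the word that
follows the second track on $Y$ and the first elsewhere. It states that $\cD$
accepts this word and that all its levels in the interval are $N$-merged. All
cardinality atoms occur positively, so Colcombet's theorem applies.\qed
\end{proof}

\section{Discussion and future work}

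On perfect trees, the complexity of inclusion with a fixed left-hand side is
determined by the number of trees per height. For quantum states, neither the
amplitudes nor entanglement plays a role. In particular, no fixed infinite LSTA
family of quantum states brings the test below \coNEXP-hardness when the
right-hand side is arbitrary. Cheaper procedures for parameterized verification
will therefore have to restrict the right-hand automaton or the kind of inclusion
being tested. On arbitrary trees, narrow levels limit the information that a run
can carry, and richness measures the growth that remains between them.

\paragraph{Open questions.}
Our test for richness on arbitrary trees passes through cost monadic logic, and
we do not know the exact complexity of this property. We also have not minimized
the number of choices in the hard instances. Some dependence on $L$ is necessary,
since a plain LSTA with $d$ choices accepts at most $d^{h+1}$ trees of height
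$h$. What is the complexity of $\Incl(L)$ when the number of choices is just
large enough to match the growth of $L$?

\end{document}
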